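# A Short Proof of the Almost Complete Convergence Rate in Functional Least Absolute Relative Error Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laksaci, Almanjahi and Rachdi obtained an almost complete convergence rate for the kernel estimator of the least absolute relative error (LARE) regression with a functional covariate. Their argument passes through a Bahadur representation. We prove the same rate by applying Markov's inequality to a sum of weighted signs at two deterministic points. No uniform approximation, covering argument or external concentration inequality is needed. We work with independent, identically distributed data under their small-ball, smoothness, kernel, bandwidth and inverse-moment conditions. As in their proof, the moment bound is taken to hold near the point of estimation, and the conditional risk is taken to have positive curvature at its minimizer. These two requirements are missing from their printed list of assumptions, and we show by examples that neither can be dropped.

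**Keywords:** functional data; nonparametric regression; relative error; weighted median; almost complete convergence; small-ball probability

## 1. Introduction

Relative error criteria are natural when a prediction should be judged against the size of the response. This note concerns the absolute relative error, for a scalar response and a covariate in a semi-metric space. Its purpose is to give a short proof of the main theorem of Laksaci, Almanjahi and Rachdi [1].

The framework of kernel estimation with small-ball probabilities is developed in [2]. Within it, the squared relative error was treated in [3]. Absolute relative error criteria were studied for multiplicative models in [4], and for general regression in [5], where the problem is viewed as a weighted absolute error regression. The functional kernel estimator considered here was introduced in [1].

The proof in [1], which is the only one we know, has three parts. A localization lemma is adapted from Koenker and Zhao [6]. The score at the true value is then bounded by a Bernstein-type inequality. Finally, the score is linearized uniformly over an interval, using a grid of about $\sqrt n$ points, three stochastic remainder terms and a separate bias expansion.

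Our starting point is classical: the sign of the slope of a convex criterion at a fixed point tells on which side of that point the minimizer lies. Serfling [7] (Theorem 2.3.2) used this for sample quantiles. The closest general result is that of Ferger [8] (Theorem 1), who combines it with a Chernoff bound for convex M-estimators; see also [9]. The bounds of Serfling and Ferger just cited rest on Hoeffding's inequality. Applied directly to a kernel-weighted loss, they give an exponent proportional to $n\mathcal G^2$, where $\mathcal G$ is the small-ball probability, whereas the theorem requires $n\mathcal G$.

We obtain the required exponent by leaving the score uncentered and expanding its exponential conditionally on the covariate. The expansion is the one that underlies Bernstein's inequality [10] (Section 2.8). Every nonconstant term is then controlled by the same kernel weight, so a single line handles the bias, the fluctuation and the random number of nearby curves. Neither the sign argument nor the expansion is new. Our contribution is to show that together they replace all three parts of the proof in [1], and to clarify the hypotheses.

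One point must be stated at the outset. Read literally, Theorem 1 of [1] is false, because its list of assumptions omits two conditions that its proof uses: positive curvature of the risk, and validity of the moment bound near the point of estimation. We prove the theorem with these conditions made explicit, and with no further restriction.

Section 2 recalls the model. Section 3 contains the assumptions and the results, and Section 4 gives the two counterexamples. Section 5 concludes. All proofs are in Appendix A.

## 2. The LARE Model and Its Kernel Estimator

Let $(T_i,S_i)$, $i\ge1$, be independent copies of a pair $(T,S)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X$ carries a semi-metric $N$. Fix a point $\mathcal T\in\mathcal X$, a neighborhood $\mathcal V$ of it, and a version of the conditional law of $S$ given $T$. The LARE regression $\theta=RER(\mathcal T)$ minimizes

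$$R(s)=\mathbb E\left[\frac{|S-s|}{|S|}\,\Big|\,T=\mathcal T\right].$$

Given a kernel $M$ and a bandwidth $m=m_n\to0$, put $M_i=M(m^{-1}N(\mathcal T,T_i))$. The estimator $\hat\theta=\widehat{RER}(\mathcal T)$ is any measurable minimizer of

$$L_n(s)=\sum_{i=1}^n M_i\,\frac{|S_i-s|}{|S_i|},$$

where terms with $M_i=0$ are omitted. The criterion in [1] is $L_n/\sum_iM_i$, which has the same minimizers. If all the $M_i$ vanish, $\hat\theta$ may take any value.

Following [1], we write

$$U_1(s,x)=\mathbb E\big[|S|^{-1}\mathbb 1_{S\le s}\mid T=x\big],\qquad U_2(s,x)=\mathbb E\big[|S|^{-1}\mathbb 1_{S\ge s}\mid T=x\big].$$

Only their difference enters the proof. With $\operatorname{sgn}0=0$, set

$$H(s,x)=U_1(s,x)-U_2(s,x)=\mathbb E\big[|S|^{-1}\operatorname{sgn}(s-S)\mid T=x\big],\qquad H(s)=H(s,\mathcal T).$$

The function $H$ is nondecreasing.

## 3. The Almost Complete Convergence of the Estimator

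Let $\mathcal G(r)=\mathbb P(N(\mathcal T,T)<r)$. We keep the labels of [1] for the first five assumptions.

**(HM1)** $\mathcal G(r)>0$ for every $r>0$, and $\mathcal G(r)\to0$ as $r\to0$.

**(HM2)** For $\gamma=1,2$ and $x\in\mathcal V$, the function $U_\gamma(\cdot,x)$ is of class $C^1$. There are constants $C,b_1,b_2>0$ such that
$$|U_\gamma(s,x)-U_\gamma(s,y)|\le C\,N(x,y)^{b_\gamma}\qquad(s\in\mathbb R,\ x,y\in\mathcal V).$$

**(HM3)** $M$ is measurable, vanishes outside $(0,1)$, and satisfies $0<C_2\le M\le C_3<\infty$ on $(0,1)$.

**(HM4)** $n\mathcal G(m)/\log n\to\infty$.

**(HM5)** $\mathbb E[S^{-p}\mid T=x]<C$ for all integers $p\ge2$ and all $x\in\mathcal V$.

**(HM6)** $\beta:=H'(\theta)>0$.

In [1], (HM5) is printed for $x=\mathcal T$, but the proof of Lemma A1 there applies it at the nearby covariate $T_1$. Condition (HM6) is used there twice: Lemma 1 requires a positive slope $\beta$, and the last display of the proof divides by $\partial_s(U_2-U_1)(\theta,\mathcal T)=-H'(\theta)$. If $\theta\neq0$ and $S$ has a continuous density $f$ given $T=\mathcal T$, then $\beta=2f(\theta)/|\theta|$. Thus (HM6) is the usual requirement for estimating a median.

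We use (HM5) only through the weaker Bernstein condition that, for some $K>0$,

$$\mathbb E\big[|S|^{-p}\mid T=x\big]\le p!\,K^p\qquad(p\ge2,\ x\in\mathcal V).\tag{1}$$

It follows from (HM5) with $K=1+C$, since $|S|^{-p}\le1+S^{-2p}$.

Rescaling the kernel does not change $\hat\theta$, so we take $C_3=1$ from now on. We consider only $n$ large enough that the ball of radius $m$ about $\mathcal T$ lies in $\mathcal V$, and we put

$$\Delta_n=C(m^{b_1}+m^{b_2}),\qquad \varepsilon_n=4K\sqrt{\frac{\log n}{n\,\mathbb E[M_1]}}.$$

The notation $X_n=O(a_n)+O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|X_n|>A(a_n+u_n))<\infty$ for some constant $A$.

**Theorem 1.** *Assume (HM1)–(HM6), where (HM5) may be replaced by (1). Then, for all large $n$,*

$$\mathbb P\Big(|\hat\theta-\theta|>\frac2\beta(\Delta_n+\varepsilon_n)\Big)\le\frac2{n^2}.\tag{2}$$

*In particular,*

$$|\widehat{RER}(\mathcal T)-RER(\mathcal T)|=O(m^{b_1})+O(m^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log n}{n\,\mathcal G(m)}}\right).\tag{3}$$

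The theorem follows from one inequality, in which $\sigma$ selects the upper or the lower tail.

**Lemma 1.** *Assume (HM2), (HM3) and (1). Let $\sigma\in\{-1,1\}$ and $0<\varepsilon\le2K$. If $s\in\mathbb R$ satisfies $\sigma H(s)\ge\Delta_n+\varepsilon$, then*

$$\mathbb P\big(\sigma(\hat\theta-s)>0\big)\le\exp\left(-\frac{n\,\mathbb E[M_1]\,\varepsilon^2}{8K^2}\right).$$

The lemma also shows what remains true without curvature.

**Corollary 1.** *Under (HM1)–(HM4) and (1), the rate (3) holds with $|H(\hat\theta)|$ on the left-hand side.*

## 4. The Role of the Two Implicit Conditions

In both examples, $\mathcal X=\mathbb R$, $N(x,y)=|x-y|$, $\mathcal T=0$, $\mathcal V=(-1,1)$ and $M=\mathbb 1_{(0,1)}$. The covariate $T$ is uniform on $(-1,1)$, so that $\mathcal G(r)=r$ for $r\le1$. The claims are verified in Appendix A.

**Example 1 (no curvature).** Let $g(u)=u^2\max(1-u^2,0)$. Let $S$ be independent of $T$, with density proportional to $s\,g(s-3)$, and take $m=n^{-1/3}$. Then (HM1)–(HM5) hold with $b_1=b_2=1$, and $\theta=3$ is the unique minimizer of $R$. Nevertheless, (3) fails, even in probability.

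**Example 2 (weaker readings of the moment condition).** Let $Q$ have density $\frac34\max(1-(s-3)^2,0)$, and let $\Lambda$ be the standard lognormal law. Given $T=x$, let $S$ have law $(1-|x|^{1/2})Q+|x|^{1/2}\Lambda$, and take $m=(\log n)^2/n$. Then (HM1)–(HM4) and (HM6) hold. The bound in (HM5) holds at $x=\mathcal T$, and it holds throughout $\mathcal V$ if $C$ is allowed to depend on $p$. Nevertheless, $\hat\theta$ does not converge to $\theta$ almost completely.

## 5. Conclusions and Prospects

Under (HM1)–(HM6), the rate of [1] follows from the sign of the empirical score at two points. Linearizing the score is unnecessary. The proof uses the lower bound on the kernel only to compare $\mathbb E[M_1]$ with $\mathcal G(m)$. It therefore also covers bounded nonnegative kernels supported in $(0,1)$ that vanish at the boundary, whenever $\mathbb E[M_1]\ge c\,\mathcal G(m)$ for some $c>0$.

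Independence is used once, to factor an exponential moment. An extension to functional time series would have to replace that step, and we do not attempt it here.

## Appendix A

**Proof of Lemma 1.** Put $Z_i=\sigma M_i|S_i|^{-1}\operatorname{sgn}(S_i-s)$. For every real $t$,

$$|S_i-t|\ge(S_i-t)\operatorname{sgn}(S_i-s)=|S_i-s|-(t-s)\operatorname{sgn}(S_i-s).$$

Taking $t=\hat\theta$ and summing with weights $M_i/|S_i|$ gives

$$\sigma(\hat\theta-s)\sum_{i=1}^nZ_i\ \ge\ L_n(s)-L_n(\hat\theta)\ \ge\ 0.\tag{A1}$$

Hence $\sigma(\hat\theta-s)>0$ implies $\sum_iZ_i\ge0$.

When $M_1\ne0$, (HM2) gives $|H(s,T_1)-H(s)|\le\Delta_n$. Using also $0\le M_1\le1$ and (1), we get

$$\mathbb E[Z_1\mid T_1]=-\sigma M_1H(s,T_1)\le-\varepsilon M_1,\qquad \mathbb E\big[|Z_1|^p\mid T_1\big]\le p!\,K^pM_1\quad(p\ge2).$$

Take $\lambda=\varepsilon/(4K^2)$, so that $\lambda K\le1/2$ and $\sum_{p\ge2}(\lambda K)^p\le2\lambda^2K^2$. Since $e^z\le1+z+\sum_{p\ge2}|z|^p/p!$,

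$$\mathbb E\,e^{\lambda Z_1}\le1+\mathbb E[M_1]\big(-\lambda\varepsilon+2\lambda^2K^2\big)=1-\frac{\mathbb E[M_1]\,\varepsilon^2}{8K^2}.$$

By Markov's inequality and independence, $\mathbb P(\sum_iZ_i\ge0)\le(\mathbb E\,e^{\lambda Z_1})^n$. The bound $1-u\le e^{-u}$ completes the proof. □

**Proof of Theorem 1.** Since $|S-s|=|S|+\int_0^s\operatorname{sgn}(u-S)\,du$, Fubini's theorem gives $R(s)=1+\int_0^sH(u)\,du$. As $H$ is continuous and $\theta$ minimizes $R$, we have $H(\theta)=0$.

By (HM1), $\mathbb P(N(\mathcal T,T)=0)=0$, so (HM3) gives

$$\mathbb E[M_1]\ge C_2\,\mathcal G(m).\tag{A2}$$

By (HM4), both $\varepsilon_n$ and $t_n:=2(\Delta_n+\varepsilon_n)/\beta$ then tend to zero. Because $H'(\theta)=\beta>0$, for all large $n$ and $\sigma=\pm1$ we have

$$\sigma H(\theta+\sigma t_n)\ge\beta t_n/2=\Delta_n+\varepsilon_n.$$

Lemma 1, with $s=\theta+\sigma t_n$ and $\varepsilon=\varepsilon_n$, gives $\mathbb P(\sigma(\hat\theta-\theta)>t_n)\le n^{-2}$. Adding the two tails proves (2). Then (3) follows from (A2) and $\sum_n n^{-2}<\infty$. □

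This completes the proof of the main result. The remaining arguments concern only its hypotheses.

**Proof of Corollary 1.** The facts $H(\theta)=0$, (A2) and $\varepsilon_n\to0$ did not use (HM6). Put $\delta_n=\Delta_n+\varepsilon_n$ and fix $\sigma$. If $\sigma H$ never exceeds $\delta_n$, the event $\{\sigma H(\hat\theta)>\delta_n\}$ is empty. Otherwise, by continuity, there is a point $s$ with $\sigma H(s)=\delta_n$, and by monotonicity the event implies $\sigma(\hat\theta-s)>0$. Lemma 1 therefore gives $\mathbb P(|H(\hat\theta)|>\delta_n)\le2n^{-2}$ for large $n$, and (A2) yields the stated rate. □

**Verification of Example 1.** Write the density as $c\,s\,g(s-3)$. It is continuous, supported in $[2,4]$, and does not depend on the covariate, so (HM2) and (HM5) hold. Conditions (HM1), (HM3) and (HM4) are immediate. Since $g$ is even,

$$H(3+t)=2c\int_0^tg(u)\,du.$$

This vanishes only at $t=0$, and is $O(|t|^3)$. Hence $\theta=3$ is the unique minimizer.

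The rate asserted by (3) is $r_n=n^{-1/3}\sqrt{\log n}$. Fix $A>0$ and define $Z_i$ as in the proof of Lemma 1, with $\sigma=1$ and $s=3+Ar_n$. The $Z_i$ are bounded by $1/2$, and

$$\mathbb E\sum_iZ_i=-nm\,H(3+Ar_n)\to0,\qquad \operatorname{Var}\sum_iZ_i\sim nm\,\mathbb E[S^{-2}]\to\infty.$$

The Lindeberg central limit theorem gives $\mathbb P(\sum_iZ_i>0)\to1/2$. On this event, (A1) forces $\hat\theta\ge3+Ar_n$. Thus $\liminf_n\mathbb P(\hat\theta-\theta\ge Ar_n)\ge1/2$ for every $A$. □

**Verification of Example 2.** The densities of $Q$ and $\Lambda$, divided by $|s|$, extend to continuous integrable functions on $\mathbb R$. Hence (HM2) holds with $b_1=b_2=1/2$. At $x=0$ the law of $S$ is $Q$, so $\theta\in(2,4)$ and (HM6) holds. Moreover,

$$\mathbb E[S^{-p}\mid T=0]\le2^{-p},\qquad \mathbb E[S^{-p}\mid T=x]\le e^{p^2/2}\quad(p\ge1,\ x\in\mathcal V).$$

Put $k=nm=(\log n)^2$, so that (HM4) holds, and let $n$ be large. With $w_i=M_i/S_i$, consider the events

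$$E_i=\Big\{M_i=1,\ S_i<k^{-2},\ \sum_{j\ne i}w_j\le k^2\Big\},\qquad i=1,\dots,n.$$

On $E_i$ we have $w_i>k^2\ge\sum_{j\ne i}w_j$. The events are therefore disjoint, and on $E_i$ the only minimizer of $L_n$ is $S_i<1$.

Since $\mathbb E\,w_j\le2m$, Markov's inequality gives $\mathbb P(\sum_{j\ne i}w_j\le k^2)\ge1-2/k$. Also,

$$\mathbb P(M_i=1,\ S_i<k^{-2})=\tfrac23\,m^{3/2}\,\Phi(-2\log k),$$

where $\Phi$ is the standard normal distribution function. By independence,

$$\mathbb P(|\hat\theta-\theta|>1)\ge\tfrac23\,n\,m^{3/2}\,\Phi(-2\log k)\Big(1-\frac2k\Big)=n^{-1/2+o(1)},$$

because $\log\Phi(-2\log k)=O((\log\log n)^2)$. These probabilities are not summable. □

## References

1. Laksaci, A., Almanjahi, I.M. and Rachdi, M., 2025. Nonparametric functional least absolute relative error regression: Application to econophysics. Preprints.org, version 1, doi:10.20944/preprints202512.0947.v1.
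2. Ferraty, F. and Vieu, P., 2006. *Nonparametric Functional Data Analysis: Theory and Practice*. New York: Springer.
3. Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M., 2016. Relative-error prediction in nonparametric functional statistics: Theory and practice. *Journal of Multivariate Analysis*, 146, pp. 261–268.
4. Chen, K., Guo, S., Lin, Y. and Ying, Z., 2010. Least absolute relative error estimation. *Journal of the American Statistical Association*, 105(491), pp. 1104–1112.
5. de Myttenaere, A., Golden, B., Le Grand, B. and Rossi, F., 2016. Mean absolute percentage error for regression models. *Neurocomputing*, 192, pp. 38–48.
6. Koenker, R. and Zhao, Q., 1996. Conditional quantile estimation and inference for ARCH models. *Econometric Theory*, 12(5), pp. 793–813.
7. Serfling, R.J., 1980. *Approximation Theorems of Mathematical Statistics*. New York: Wiley.
8. Ferger, D., 2023. Supremal inequalities for convex M-estimators with applications to complete and quick convergence. arXiv:2311.17623.
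9. Brunel, V.-E., Dalalyan, A.S. and Schreuder, N., 2019. A nonasymptotic law of iterated logarithm for general M-estimators. arXiv:1903.06576.
10. Boucheron, S., Lugosi, G. and Massart, P., 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.
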